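# Model Reconstruction from Any Faithful Explanation

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that an explanation method cannot describe a model's gradients accurately and also keep the model secret. The method may be randomized, stateful, unknown to the attacker, and designed to resist reconstruction. If its mean squared error is $\eta^2$, then its outputs at random Gaussian inputs determine the model up to mean squared error $\eta^2+\varepsilon$. The coefficient of $\eta^2$ is optimal.

The number of explanations needed is governed by the description length of the model class *per input dimension*. For two-layer ReLU networks with $h$ units and arbitrary weights, it is $\tilde O(h)\,\mathrm{poly}(1/\varepsilon)$, whereas predictions require on the order of $dh$ queries in dimension $d$. For a general family of architectures, every adaptive attack on true gradients yields an attack of comparable cost on every explanation method.

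The results are information-theoretic. They rest on a Poincaré inequality that discounts any part of the gradient carrying little information about the model.

## 1 Introduction

Milli, Schmidt, Dragan and Hardt (2019) showed that saliency maps can give a model away. Their algorithm recovers a two-layer ReLU network with $h$ linearly independent units from $O(h\log h)$ gradient queries. They asked whether some other explanation method could be useful and yet resist reconstruction. They also asked for the optimal number of queries when computation is free.

A model's owner has reason to hope that the first question has a positive answer. The algorithm of Milli et al. subtracts exact gradients at carefully chosen, nearly identical inputs, so a small perturbation defeats it. The owner could add noise, suppress coordinates, explain a surrogate model, or return vectors that are not the gradient of any function. The owner could also change tactics as queries arrive.

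We bound what all such defenses can achieve. We judge an explanation $y$ at an input $x$ by how well $\langle y,v\rangle$ predicts the model's response to a small change in a random direction $v$. For standard Gaussian $v$, the mean squared error of this prediction is $|y-\nabla f(x)|^2$. This is the small-perturbation limit of the *infidelity* of Yeh et al. (2019).

### 1.1 Our contributions

**Reconstruction error is at most infidelity.** Our main result applies to an arbitrary class of models. Its complexity parameter $\kappa$ is the largest ratio between the description length of a model restricted to a random $n$-dimensional slice and the dimension $n$.

**Theorem 1 (informal).** *Suppose the explanations have root mean squared bias $\eta$ and second moment at most $V$. Then $\tilde O(V\kappa)\,\mathrm{poly}(1/\varepsilon)$ explanations at random Gaussian inputs suffice to reconstruct the model with mean squared error $\eta^2+\varepsilon$.*

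The attacker chooses no inputs, sees no predictions, and knows neither $\eta$ nor the explanation method.

**The trade-off for two-layer networks.** These networks have $\kappa=\tilde O(h)$, with no independence or separation assumption. Our lower bounds show that both defensive parameters enter correctly. Noise of second moment $V\le d$ raises the cost of constant-accuracy reconstruction to $\tilde\Theta(Vh)$. Bias $\eta$ can force nearly $dh$ queries on an attacker who wants error much smaller than $\eta^2$. It gives no protection above $\eta^2$.

**Attacks on gradients transfer to all explanations.** Consider an architecture with a fully connected first layer and normalized inputs. If $Q$ adaptive gradient queries reconstruct it accurately in every dimension up to $d$, then $\kappa=\tilde O(Q)$. Up to logarithms and the dependence on accuracy, passively observed explanations are therefore as effective as the best attack on true gradients.

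**Conclusion.** Under this measure of usefulness, an explanation method can hide only as much of the model as it gets wrong. Our attack comes from a minimax argument and has no running time guarantee. It is approximate, it assumes Gaussian inputs, and its polynomial in $1/\varepsilon$ is large. Efficient attacks and other input distributions remain open.

## 2 Problem statement: reconstruction from arbitrary explanations

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. We write $\|\cdot\|$ for the norm of $L^2(\gamma)$ and $|\cdot|$ for the Euclidean or Frobenius norm. For a random vector $a$, let $\|a\|_s=(\mathbb E|a|^s)^{1/s}$. Information is measured in nats, and $c,C$ denote positive absolute constants.

**Models.** A weakly differentiable function $f$ is *regular* if
$$\mathbb E_\gamma f=0,\qquad \mathbb E_\gamma|\nabla f|^4\le1 .$$
The first condition fixes the additive constant, which gradients cannot reveal. The second fixes the scale on which errors are measured, and holds for every 1-Lipschitz function.

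The Gaussian Poincaré inequality, $\operatorname{Var}f\le \mathbb E|\nabla f|^2$, gives $\|f\|\le1$. The inequality $\mathbb E f^4\le 3(\pi/2)^4\,\mathbb E|\nabla f|^4$ for centered $f$ (Pisier, 1986) gives $\mathbb Ef^4\le19$. The attacker knows a class $F$ of regular functions that contains the model $f$.

**Explanations.** In round $t=1,\dots,m$, a fresh input $x_t\sim\gamma$ is drawn and the owner returns a vector $y_t\in\mathbb R^d$. The vector may depend in any measurable way on $f$, on $x_t$, on the past, and on private randomness. Let $\mathcal D_t=(x_s,y_s)_{s<t}$. For a given model, the method has *bias* $\eta$ and *second moment* at most $V$ if
$$\eta^2=\frac1m\sum_{t=1}^m\mathbb E\big|\mathbb E[y_t\mid \mathcal D_t,x_t]-\nabla f(x_t)\big|^2,\qquad \frac1m\sum_{t=1}^m\mathbb E|y_t|^2\le V .$$
By Jensen's inequality, $\eta^2$ is at most the average infidelity. We always take $V\geq1$.

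**Description length.** Let $H(F,\delta)$ be the logarithm of the least size of a set that approximates every $f\in F$ to squared $L^2(\gamma)$ distance $\delta$.

Let $G$ be a $d\times n$ standard Gaussian matrix, and let $\omega$ be uniform on the unit sphere of $\mathbb R^n$, so that $G\omega\sim\gamma$. We call $\omega\mapsto f(G\omega)$ a *slice* of $f$. Let $H_n(F,\delta)$ be the logarithm of the least size of a set $\Phi$ of measurable functions such that
$$\mathbb E_G\min_{\phi\in\Phi}\mathbb E_\omega\big(f(G\omega)-\phi(G,\omega)\big)^2\le\delta\qquad\text{for all }f\in F.$$
Note that $H_n(F,\delta)\le H(F,\delta)$. Finally, set
$$\kappa(F,\delta)=\max\Big\{1,\ \sup_{n\ge5}\frac{H_n(F,\delta)}n\Big\}.$$

**Theorem 1.** *Let $\varepsilon\in(0,1)$, let $J\ge\log_2(2+H(F,\varepsilon/4))$ be an integer, and put $\delta=1/\lceil200J/\varepsilon\rceil$. Suppose*
$$m\ge 8\,\delta^{-14}\,V\,\kappa(F,\delta).$$
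*There is an estimator $\hat f$, computed from $(x_t,y_t)_{t\le m}$, such that*
$$\mathbb E\|\hat f-f\|^2\le\eta^2+\varepsilon$$
*for every $f\in F$ and every explanation method with second moment at most $V$, where $\eta$ is the bias of that method.*

**Corollary 1.** *Let $F$ consist of the regular functions of a $k$-layer ReLU architecture with a $h\times d$ first weight matrix and $W$ other parameters. Then $\tilde O(Vk(h+W)/\varepsilon^{14})$ explanations suffice. For two-layer networks, $\tilde O(Vh/\varepsilon^{14})$ suffice. The notation hides powers of $\log((dh+W)/\varepsilon)$.*

Section 3 proves Theorem 1, and Section 4 shows in what sense it is optimal. The corollary is proved in Appendix B.

## 3 The attack

We begin with the intuition. Suppose the model is drawn from a known prior and has description length $H$. After $m$ rounds, a typical new explanation carries only $I\approx H/m$ nats of information about it. We show that a slice of dimension about $I$ then determines the model, up to the error of the explanations.

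That slice has description length about $\kappa H/m$, which is less than $H/2$ once $m\gg\kappa$. After logarithmically many such reductions, almost nothing is left to describe. The difficulty is that each reduction appears to lose another $\eta^2$.

The proof has two steps.

1. We prove a single reduction with the sharp constant (Section 3.1).
2. We run all reductions at once, so that their losses are orthogonal parts of the explanation error (Section 3.2).

Throughout, $1/\delta\ge200$ is an integer.

### 3.1 Step one: a Poincaré inequality with side information

We need three lemmas, which are proved in Appendix A. The first passes to the convex hull $\operatorname{conv}F$, whose members are also regular.

**Lemma 1.** *$H_n(\operatorname{conv}F,4\delta)\le H_n(F,\delta)/\delta$.*

The second says that a Gaussian sketch preserves inner products, on average, between vectors that carry little information about the sketch.

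**Lemma 2.** *Let $X$ be a $d\times n$ standard Gaussian matrix and $M=\mathrm{Id}-XX^\top/n$. Let $a,s$ be random vectors such that $a$ is independent of $X$ and $I(X;a,s)\le I$. Then*
$$|\mathbb E\,s^\top Ma|\le4\|a\|_4\|s\|_4\sqrt{I/n}.$$

The third describes the smoothing operator $Tg(x)=\mathbb E_{\xi\sim\gamma}\,g(\rho x+\sqrt{1-\rho^2}\,\xi)$, where $\rho=1-\delta$.

**Lemma 3.** *For every $g$ with square-integrable gradient,*
$$\|g-Tg\|^2\le\delta\,\mathbb E|\nabla g|^2,\qquad \|g\|^2-\|Tg\|^2\le2\delta\,\mathbb E|\nabla g|^2 .$$
*Let $0<\sigma<1$, and let $w\sim\mathcal N(0,(1-\sigma^2)\mathrm{Id})$ and $v\sim\gamma$ be independent. For regular $g$ we can write*
$$Tg(w+\sigma v)=a_g(w)+\ell_g(w,v),\qquad \ell_g(w,v)=\sigma\langle u_g(w),v\rangle+R_g(w,v),$$
*where $\mathbb E_v\ell_g=0$, $\mathbb Ea_g^2\le1$, $\mathbb E\ell_g^2\le\sigma^2$ and $\mathbb ER_g^2\le\sigma^4/\delta$. Moreover, $u_g(w)=\rho\,\mathbb E[\nabla g(x)\mid w]$ for a coupling of $w$ with $x\sim\gamma$ that does not depend on $g$.*

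We can now state the inequality. Its point is that a low-information hint about the gradient at one random input can be replaced by a short description of the whole function.

**Theorem 2.** *Let $g$ be a random element of $\operatorname{conv}F$ taking finitely many values. Let $x\sim\gamma$ be independent of $g$, and let $S$ be any further random variable. Put*
$$I=I(g;S\mid x),\qquad\Lambda=\mathbb E\big|\nabla g(x)-\mathbb E[\nabla g(x)\mid x,S]\big|^2 .$$

*(a) The mean function $\mathbb Eg$ satisfies $\mathbb E\|g-\mathbb Eg\|^2\le\Lambda+2\sqrt I$.*

*(b) Let $N\ge\delta^{-8}$ be a multiple of $\delta^{-3}$. There is a function $q=q(g)$ with at most $\exp(H_N(F,\delta)/\delta)$ values such that*
$$\mathbb E\big\|g-\mathbb E[g\mid q]\big\|^2\le\Lambda+37\delta+12\delta^{-2}\sqrt{I/N}.$$

*Proof.* Write $\mu(x,S)=\mathbb E[\nabla g(x)\mid x,S]$, and note that $\|\mu\|_4\le1$.

*Part (a).* Let $P$ be the law of $(x,g,S)$. Let $Q$ be the law with the same $(x,g)$ and $(x,S)$ marginals under which $g$ and $S$ are independent given $x$. Put $\varphi=\langle\nabla g(x),\mu(x,S)\rangle$, which has second moment at most 1 under both laws. The Poincaré inequality and the law of total variance give
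$$\mathbb E\|g-\mathbb Eg\|^2\le\mathbb E\big|\nabla g(x)-\mathbb E[\nabla g(x)\mid x]\big|^2=\Lambda+\mathbb E_P\varphi-\mathbb E_Q\varphi .$$
Factor $dP-dQ=(\sqrt{dP}-\sqrt{dQ})(\sqrt{dP}+\sqrt{dQ})$ and apply Cauchy–Schwarz. Since $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)=I$, the last difference is at most $2\sqrt I$.

*Part (b): two functions with the same slice.* Draw a $d\times N$ Gaussian matrix $G$ independently of $g$. Let $q$ be the member of the set $\Phi$ from Lemma 1 that best approximates the slice of $g$. Given $(G,q)$, draw a conditionally independent copy $g'$ of $g$. Then
$$\mathbb E\big\|g-\mathbb E[g\mid G,q]\big\|^2=\tfrac12\,\mathbb E\|g-g'\|^2 .$$
It suffices to bound this quantity and then fix a good $G$. We will use repeatedly that each of $g$ and $g'$ is independent of $G$, although the pair is not.

*Interpolating between the slice and the whole space.* Put $p=\delta^{-3}$, $\sigma=p^{-1/2}$ and $n=N/p\ge\delta^{-5}$. Let $O$ be an independent, uniformly random $N\times N$ orthogonal matrix. Split the Gaussian matrix $GO$ into blocks $X_1,\dots,X_p$ of $n$ columns each. Let $v_i$ be a uniformly random column of $X_i$, and let $\xi_1,\dots,\xi_p\sim\gamma$ be fresh. Define
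$$z_i=\sigma(v_1+\dots+v_i+\xi_{i+1}+\dots+\xi_p),\qquad \psi=Tg-Tg',\qquad E_i=\mathbb E\,\psi(z_i)^2 .$$

The point $z_0$ is independent of $(g,g')$, so Lemma 3 gives
$$\mathbb E\|g-g'\|^2\le E_0+8\delta. \tag{1}$$
At the other end, $z_p=G\omega$, where $\omega$ is uniform on the sphere and independent of $(G,g,g')$. Both $g(z_p)$ and $g'(z_p)$ are within $2\sqrt\delta$ of $q(G,\omega)$ in root mean square. Smoothing changes each by at most $\sqrt\delta$. Hence
$$E_p\le36\delta. \tag{2}$$

*One interpolation step.* Fix $i$, and put $w=z_i-\sigma v_i$, $X=X_i$ and $M=\mathrm{Id}-XX^\top/n$. The variables $g,w,X$ are mutually independent, and so are $g',w,X$. For a function of $v$, let $\Delta$ denote its Gaussian mean minus its mean over the columns of $X$.

In the notation of Lemma 3, write $u=u_g(w)$ and $u'=u_{g'}(w)$. Let $\bar a,\bar\ell,\bar u,\bar R$ denote the differences between the terms for $g$ and for $g'$. Expanding the square gives
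$$E_{i-1}-E_i=\mathbb E\Big[2\bar a\,\Delta\bar\ell+\sigma^2\bar u^\top M\bar u+2\sigma\Delta\big(\langle\bar u,v\rangle\bar R\big)+\Delta(\bar R^2)\Big].$$

We bound the contributions of $g$ and $g'$ separately and use the triangle inequality. This gives $\|\bar a\|_2\le2$ and $\|\Delta\bar\ell\|_2\le2\sigma/\sqrt n$. It also gives $\|\langle\bar u,v\rangle\|_2\le2$ and $\|\bar R\|_2\le2\sigma^2/\sqrt\delta$, both when $v$ is fresh and when $v$ is a random column of $X$. Therefore
$$E_{i-1}-E_i\le\sigma^2\,\mathbb E\,\bar u^\top M\bar u+\frac{8\sigma}{\sqrt n}+\frac{16\sigma^3}{\sqrt\delta}+\frac{4\sigma^4}\delta\le\sigma^2\big(\mathbb E\,\bar u^\top M\bar u+28\delta\big). \tag{3}$$

*Using the side information.* Given $(g,w)$, use fresh randomness to draw $1/\delta$ independent pairs $(x_l,S_l)$. Here $x_l$ follows the conditional law given $w$ from Lemma 3, and $S_l$ follows the conditional law of $S$ given $(g,x_l)$. Call this collection $\Sigma$, and put
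$$s=\rho\delta\sum_l\mu(x_l,S_l),\qquad r=u-s .$$
The conditional mean of $r$ given $(g,w)$ has second moment at most $\Lambda$. Its expected conditional variance is at most $\delta$. Mutual information is subadditive over conditionally independent observations, so we obtain
$$\mathbb E|r|^2\le\Lambda+\delta,\qquad\|s\|_4\le1,\qquad\|r\|_4\le2,\qquad I(g;\Sigma\mid w)\le I/\delta .$$

Construct $\Sigma',s',r'$ from $(g',w)$ in the same way. Then
$$\begin{aligned}\bar u^\top M\bar u={}&(r-r')^\top M(r-r')-2s^\top Mu'-2r^\top Ms'\\&+(u^\top Mu-r^\top Mr)+(u'^\top Mu'-r'^\top Mr').\end{aligned}$$
The second line has mean zero, because $X$ is independent of $(g,w,\Sigma)$ and also of $(g',w,\Sigma')$.

For the first term, note that $M\preceq\mathrm{Id}$. The vectors $r,r'$ are independent and identically distributed given $(G,q,w)$, so $\mathbb E\langle r,r'\rangle\ge0$. The first term thus has mean at most $2\mathbb E|r|^2$.

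For the two cross terms, independence and data processing give
$$I(X;g',w,\Sigma)=I(X;\Sigma\mid g',w)\le I(X,g';\Sigma\mid w)\le I(g;\Sigma\mid w)\le I/\delta,$$
$$I(X;g,w,\Sigma,\Sigma')=I(X;\Sigma'\mid g,w,\Sigma)\le I(g';\Sigma'\mid w)\le I/\delta .$$
Lemma 2 therefore applies to the pairs $(u',s)$ and $(r,s')$. Since $\delta n=\delta^4N$,
$$\mathbb E\,\bar u^\top M\bar u\le2\Lambda+2\delta+24\delta^{-2}\sqrt{I/N}. \tag{4}$$

Sum (3) over the $p=\sigma^{-2}$ steps, and use (1), (2) and (4). The result is
$$\mathbb E\|g-g'\|^2\le2\Lambda+74\delta+24\delta^{-2}\sqrt{I/N},$$
which proves (b). ∎

### 3.2 Step two: paying for the explanation error only once

We first suppose that the attacker has a prior on the model and the explanation method.

**Theorem 3.** *Take $J,\delta,m$ as in Theorem 1. Draw a model in $F$ together with an explanation method from a finitely supported prior, where each pair has second moment at most $V$. Let $\bar\eta^2$ be the prior mean of the squared bias. Then*
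$$\mathbb E\big\|f-\mathbb E[f\mid\mathcal D_{m+1}]\big\|^2\le\bar\eta^2+\varepsilon/2 .$$

*Proof.* Put $\kappa=\kappa(F,\delta)$, $N_j=2^j\delta^{-8}$ and $L_j=\kappa N_j/\delta$.

*A hierarchy of hints.* For the analysis only, we maintain finitely valued random variables $Z_0,\dots,Z_J$. In round $t$ they are functions of $(f,\mathcal D_t)$. Write
$$\mathcal G_j=\sigma(\mathcal D_t,Z_j),\qquad f_j=\mathbb E[f\mid\mathcal G_j].$$
The hint $Z_0$ is always constant. The hint $Z_J$ always names the point nearest to $f$ in a cover attaining $H(F,\varepsilon/4)$. Thus $\mathbb E\|f-f_J\|^2\le\varepsilon/4$. The other hints start out constant.

At the start of each round, we apply the following rule for as long as possible. Suppose $2\le j\le J$, and some $\mathcal G_j$-measurable variable $q$ with at most $e^{L_{j-1}}$ values satisfies
$$\mathbb E\big\|\mathbb E[f\mid\mathcal G_{j-1},q]-f_{j-1}\big\|^2>\delta. \tag{5}$$
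Then we replace $Z_{j-1}$ by $(Z_{j-1},q)$. Condition (5) concerns expectations, so the rounds in which replacements occur are deterministic.

Both replacement and the passage to the next round preserve the inclusions $\mathcal G_0\subseteq\dots\subseteq\mathcal G_J$. Each quantity $\mathbb E\|f_j\|^2$ is nondecreasing and at most 1, and it rises by more than $\delta$ whenever $Z_j$ is replaced. Hence $Z_j$ is replaced at most $1/\delta$ times, and has at most $e^{L_j/\delta}$ values. The last bound also holds for $Z_J$, because $H(F,\varepsilon/4)\le2^J$.

Let $I_{j,t}=I(Z_j;y_t\mid\mathcal D_t,x_t)$. Apply the chain rule on each interval of rounds during which $Z_j$ is unchanged. There are at most $2/\delta$ such intervals, so
$$\sum_{t=1}^mI_{j,t}\le\frac2\delta\cdot\frac{L_j}\delta=\frac{2\kappa N_j}{\delta^3}. \tag{6}$$

*Splitting the explanation error.* Fix a round $t$, and write $x=x_t$ and $y=y_t$. Let $\eta_t^2$ be the prior mean of the squared bias in this round. Since $x$ is fresh,
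$$e_j:=\mathbb E[\nabla f(x)-y\mid\mathcal G_j,x]=\nabla f_j(x)-\mathbb E[y\mid\mathcal G_j,x].$$
The sequence $e_0,\dots,e_J$ is a martingale. Orthogonality of its increments and Jensen's inequality give
$$\sum_{j=1}^J\mathbb E|e_j-e_{j-1}|^2\le\mathbb E|e_J|^2\le\eta_t^2. \tag{7}$$

Put $K=\lceil V/\delta\rceil$. Let $S_j$ consist of $K$ fresh independent draws from the law of $y$ given $(\mathcal G_j,x)$, and let $\bar S_j$ be their average. Then
$$I(Z_j;S_j\mid\mathcal G_{j-1},x)\le K\,I(Z_j;y\mid\mathcal G_{j-1},x)\le KI_{j,t}.$$
The second inequality holds because $Z_{j-1}$ is a function of $(\mathcal D_t,Z_j)$.

From $(\mathcal G_{j-1},x,S_j)$ we can predict $\nabla f_j(x)$ by $e_{j-1}+\bar S_j$. The error of this prediction is
$$(e_j-e_{j-1})+\big(\mathbb E[y\mid\mathcal G_j,x]-\bar S_j\big).$$
The two terms are orthogonal, so the mean squared error is at most
$$\Lambda_j:=\mathbb E|e_j-e_{j-1}|^2+\mathbb E|y|^2/K .$$

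*Bounding each level.* Condition on $\mathcal G_{j-1}$, and apply Theorem 2 with $g=f_j$ and $S=S_j$. Then average over the conditioning, using concavity of the square root. For $j=1$, part (a) gives
$$\mathbb E\|f_1-f_0\|^2\le\Lambda_1+2\sqrt{KI_{1,t}}. \tag{8}$$

For $j\ge2$, use part (b) with $N=N_{j-1}$. It gives a $\mathcal G_j$-measurable variable $q$ with at most $e^{L_{j-1}}$ values. The choice can be made measurably, since the range of $Z_j$ has only finitely many partitions. Condition (5) fails for this $q$, because the rule was applied until it stopped. By Pythagoras' theorem,
$$\mathbb E\|f_j-f_{j-1}\|^2\le\mathbb E\big\|f_j-\mathbb E[f_j\mid\mathcal G_{j-1},q]\big\|^2+\delta\le\Lambda_j+38\delta+12\delta^{-2}\sqrt{KI_{j,t}/N_{j-1}}. \tag{9}$$

*Averaging over rounds.* By (6) and the choice of $m$,
$$\frac1m\sum_tKI_{j,t}\le\frac{4V\kappa N_j}{\delta^4m}\le\frac{\delta^{10}N_j}2 .$$
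The square-root terms in (8) and (9) therefore have average at most $2\delta$. The term $\mathbb E|y_t|^2/K$ has average at most $\delta$.

In every round,
$$\mathbb E\big\|f-\mathbb E[f\mid\mathcal D_{m+1}]\big\|^2\le\mathbb E\|f-f_0\|^2=\mathbb E\|f-f_J\|^2+\sum_{j=1}^J\mathbb E\|f_j-f_{j-1}\|^2 .$$
Average over $t$ and use (7)–(9). The right side becomes at most $\varepsilon/4+\bar\eta^2+41J\delta\le\bar\eta^2+\varepsilon/2$. ∎

It remains to remove the prior. We use the following form of the minimax theorem (Fan, 1953). If $\mathcal L$ is a convex family of real-valued, lower semicontinuous convex functions on a compact convex set $\mathcal E$, then
$$\min_{A\in\mathcal E}\sup_{L\in\mathcal L}L(A)=\sup_{L\in\mathcal L}\min_{A\in\mathcal E}L(A).$$

*Proof of Theorem 1.* The attacker first rounds each coordinate of $y_t$ toward zero on a fine grid, moving $y_t$ by at most $\varepsilon/(10\sqrt V)$. This does not increase the second moment. It increases the bias by at most $\varepsilon/(10\sqrt V)$, since conditioning on the rounded past can only reduce bias. As $\eta\le2\sqrt V$, the squared bias increases by at most $\varepsilon/2$. It therefore suffices to achieve error $\eta^2+\varepsilon/2$ for methods with values in this countable grid.

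Let $\nu_0$ be a probability measure with full support on the grid. Every transcript law is absolutely continuous with respect to $\nu=(\gamma\times\nu_0)^m$. Let $\mathcal E$ be the set of measurable maps from transcripts to the unit ball of $L^2(\gamma)$. It is a closed, bounded, convex subset of the Hilbert space $L^2(\nu;L^2(\gamma))$, so it is weakly compact.

For each model and method, the excess risk $\hat f\mapsto\mathbb E\|\hat f-f\|^2-\eta^2$ is convex on $\mathcal E$. It is norm-continuous by bounded convergence, and hence weakly lower semicontinuous. By Theorem 3, every finite convex combination of excess risks has minimum at most $\varepsilon/2$. The minimax theorem gives one estimator whose excess risk is at most $\varepsilon/2$ for every model and method. ∎

## 4 Optimality and discussion

### 4.1 What the owner can achieve

The next lower bounds hold against a stronger attacker, who chooses inputs adaptively and also sees predictions.

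**Theorem 4.** *Let $F$ be the regular two-layer ReLU networks with $h$ units, where $2\le h\le d/2$. Let $0<\eta\le1$ and $V\ge2$. In each case below, error means worst-case mean squared error.*

*(a) Some method of bias at most $\eta$ forces error at least $\eta^2(1-m/d)$ after $m$ queries, even when predictions are exact.*

*(b) Some method of bias at most $\eta$ forces $\Omega(dh/b)$ queries for error $c\eta^2$, when predictions have $b$ bits.*

*(c) Some unbiased method of second moment at most $V$ forces $\Omega(\min\{Vh,\,dh/b\})$ queries for error $c$, when predictions have $b$ bits.*

*Proof.* We specify each method on a hard family of models. On all other models it returns the true gradient.

For (a), take $f(x)=\eta\langle a,x\rangle$ with $a$ uniform on the unit sphere, and return $y=0$. This model uses two ReLU units. We may assume that $m<d$ and that the queries are orthonormal. After $t$ answers, the component of $a$ orthogonal to the queries is uniform on a sphere in dimension $d-t$. The next query multiplies its expected squared length by $1-1/(d-t)$. The posterior mean therefore has error $\eta^2(1-m/d)$.

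For (b) and (c), we use the metric entropy of the Grassmannian (Pajor, 1999). Covering the rank-$h$ orthogonal projections to Frobenius radius $r\sqrt h$ requires at least $(c/r)^{h(d-h)}$ balls. Hence there are at least $e^{dh}$ such projections with pairwise squared distances $\Omega(h)$.

For each such projection $P$, choose an orthonormal basis $a_1,\dots,a_h$ of its range. Let $f_P$ be $h^{-1/2}\sum_i\max(\langle a_i,x\rangle,0)$ minus its mean. This function is 1-Lipschitz, and its second Hermite component is $(x^\top Px-h)/\sqrt{8\pi h}$. Thus
$$\|f_P-f_{P'}\|^2\ge\frac{|P-P'|^2}{4\pi h}=\Omega(1).$$
By the inequalities of Markov and Fano, reconstructing a uniformly chosen $f_P$ to small constant error requires $\Omega(dh)$ nats of information.

For (b), use the models $\eta f_P$ and return $y=0$. Each query reveals at most $b$ bits.

For (c), use the models $f_P$ and add $\mathcal N(0,\frac{V-1}d\mathrm{Id})$ noise to the gradient. An explanation then reveals at most $d/(2(V-1))\le d/V$ nats, and a prediction reveals at most $b$ bits. ∎

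Part (a) shows that the coefficient of $\eta^2$ in Theorem 1 cannot be lowered with $o(d)$ queries. Part (c) shows that the product $Vh$ in Corollary 1 is necessary. To restore the cost of a prediction interface by zero-mean noise, the owner needs $V$ of order nearly $d$. Isotropic noise of that size is nearly as large in each coordinate as the whole gradient.

### 4.2 Transferring attacks from true gradients

An *architecture on normalized inputs* is a sequence of sets $\mathcal A_n$, for $n\ge5$, of locally Lipschitz functions on $\mathbb R^n\setminus\{0\}$ that satisfy $f(x)=f(x/|x|)$. We require that
$$\alpha\,(f\circ U)+\beta\in\mathcal A_n$$
whenever $f\in\mathcal A_d$, $U:\mathbb R^n\to\mathbb R^d$ is a linear isometry, $\alpha\in[0,1]$ and $\beta\in\mathbb R$. Networks of any depth with a fully connected first layer, an affine output layer and Lipschitz activations qualify when applied to $x/|x|$. Let $F_n$ be the set of regular members of $\mathcal A_n$.

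**Theorem 5.** *Let $b,Q\geq 1$, $\varepsilon\in(0,1)$ and $J=\lceil\log_2(2+2bdQ)\rceil$. Suppose that for each $5\le n\le d$, some adaptive algorithm reconstructs $F_n$ to mean squared error $c(\varepsilon/J)^2$ from $Q$ queries. Each query returns the value and the gradient, with $b$ bits per number. Then*
$$C(J/\varepsilon)^{15}\,V\,b\,Q$$
*explanations at random inputs suffice to reconstruct $F_d$ to error $\eta^2+\varepsilon$, for every method with bias $\eta$ and second moment at most $V$.*

The proof is in Appendix B. It shows that $\kappa(F_d,\delta)=O(bQ+\log(1/\delta))$, so $\kappa$ also bounds the cost of adaptive attacks from below. Together with Theorem 1, this determines how many gradient queries suffice for the architecture in all dimensions up to $d$, apart from logarithms, precision and the dependence on accuracy.

## 5 Related work

Tramèr et al. (2016) demonstrated model extraction from predictions. Later algorithms for ReLU networks include those of Carlini, Jagielski and Mironov (2020), Chen, Klivans and Meka (2021), and Daniely and Granot (2023). Like the gradient algorithm of Milli et al., these rely on accurate answers at chosen inputs. Several are efficient or exact, which our attack is not. Oksuz, Halimi and Ayday (2026) survey attacks based on explanations. We know of no earlier reconstruction guarantee that covers every explanation method of a given infidelity.

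Czarnecki et al. (2017) and Pukdee et al. (2023) study derivatives as training data, and Fisher et al. (2025) analyze their effect in random feature models.

The closest general result is due to Amsel et al. (2025). They approximate a matrix from any finite family $\mathcal F$ using $\tilde O(\sqrt{\log|\mathcal F|})$ adaptive matrix-vector products, which are gradients of a bilinear form. They observe that a query is either very informative or can be simulated from a sketch, and our first step builds on that idea. Our setting has nonlinear models, random inputs and adversarial answers. Their relative-error guarantee does not follow from our additive one.

Theorem 2 is related to the Poincaré bound behind active subspaces (Constantine, Dow and Wang, 2014), which discounts the part of the gradient lying in a fixed subspace. Several tools are standard:

- Lemma 1 is Maurey's sampling argument.
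- Lemma 2 follows the information-based approach to selection bias of Russo and Zou (2016).
- The chain-rule bound on information per observation is classical; see Yang and Barron (1999).
- The refinement rule in Section 3.2 is an energy-increment argument in the style of Tao (2006).

## References

- N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, D. Persson. Query efficient structured matrix learning. arXiv:2507.19290, 2025.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. *CRYPTO*, 2020.
- S. Chen, A. Klivans, R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727, 2021.
- P. Constantine, E. Dow, Q. Wang. Active subspace methods in theory and practice. *SIAM J. Sci. Comput.*, 2014.
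- W. Czarnecki et al. Sobolev training for neural networks. arXiv:1706.04859, 2017.
- A. Daniely, E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. *ICLR*, 2023.
- K. Fan. Minimax theorems. *PNAS*, 1953.
- K. Fisher, M. Li, Y. Marzouk, T. Schorlepp. Precise asymptotic analysis of Sobolev training for random feature models. arXiv:2511.03050, 2025.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- S. Milli, L. Schmidt, A. Dragan, M. Hardt. Model reconstruction from model explanations. *FAT\**, 2019. arXiv:1807.05185.
- A. Oksuz, A. Halimi, E. Ayday. SoK: Privacy attacks on machine learning via explainable AI. arXiv:2609.10627, 2026.
- A. Pajor. Metric entropy of the Grassmann manifold. In *Convex Geometric Analysis*, 1999.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, 1986.
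- R. Pukdee, D. Sam, J. Z. Kolter, M.-F. Balcan, P. Ravikumar. Learning with explanation constraints. arXiv:2303.14496, 2023.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- T. Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.*, 2006.
- F. Tramèr, F. Zhang, A. Juels, M. Reiter, T. Ristenpart. Stealing machine learning models via prediction APIs. *USENIX Security*, 2016.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
- C.-K. Yeh, C.-Y. Hsieh, A. Suggala, D. Inouye, P. Ravikumar. On the (in)fidelity and sensitivity of explanations. *NeurIPS*, 2019.

## A Omitted proofs for step one

*Proof of Lemma 1.* Let $g$ be a convex combination of members of $F$. Sample $1/\delta$ members independently according to its coefficients. Their average has expected squared distance at most $\delta$ from $g$, so some such average is within $\sqrt\delta$ of $g$.

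Since $G\omega\sim\gamma$, the same bound holds for slices in root mean square. Replacing each sampled slice by its best approximation in $\Phi$ costs another $\sqrt\delta$. There are at most $|\Phi|^{1/\delta}$ averages of $1/\delta$ members of $\Phi$. ∎

*Proof of Lemma 2.* Talagrand (1996) proved that any law $P$ can be coupled with a standard Gaussian so that the mean squared distance is at most twice the relative entropy of $P$ with respect to that Gaussian. Apply this to the law of $X$ given $(a,s)$. We obtain a standard Gaussian matrix $X'$, independent of $(a,s)$, with $\mathbb E|X-X'|^2\le2I$.

The corresponding matrix $M'$ satisfies $\mathbb E\,s^\top M'a=0$. Also,
$$n\,|s^\top(M-M')a|\le|X-X'|\,\big(|s|\,|X^\top a|+|a|\,|X'^\top s|\big).$$
Independence gives $\mathbb E|X^\top a|^4\le3n^2\,\mathbb E|a|^4$ and $\mathbb E|X'^\top s|^4\le3n^2\,\mathbb E|s|^4$. Hölder's inequality now proves the lemma with constant $2\sqrt2\cdot3^{1/4}<4$. ∎

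*Proof of Lemma 3.* Let $g=\sum_jg_j$ be the Hermite decomposition. Then $Tg=\sum_j\rho^jg_j$ and $\mathbb E|\nabla g|^2=\sum_jj\|g_j\|^2$. The first two claims follow from $(1-\rho^j)^2\le j\delta$ and $1-\rho^{2j}\le2j\delta$. Since $j\rho^j\le1/\delta$, a regular $g$ also satisfies
$$\mathbb E|\nabla^2Tg|^2=\sum_jj(j-1)\rho^{2j}\|g_j\|^2\le1/\delta .$$

Now expand $v\mapsto Tg(w+\sigma v)$ in Hermite polynomials. Let $a_g$, $\sigma\langle u_g,v\rangle$ and $R_g$ be its parts of degree zero, one, and at least two. Jensen's inequality bounds $a_g$, and the Poincaré inequality in $v$ bounds $\ell_g$. The Hermite identity for the Hessian, applied in $v$, gives $\mathbb ER_g^2\le\sigma^4\,\mathbb E|\nabla^2Tg|^2\le\sigma^4/\delta$.

Finally, Gaussian integration by parts gives
$$u_g(w)=\mathbb E_v\nabla Tg(w+\sigma v)=\rho\,\mathbb E[\nabla g(x)\mid w],$$
where $x=\rho(w+\sigma v)+\sqrt{1-\rho^2}\,\xi$ has law $\gamma$. ∎

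## B Bounding the description length of slices

*Proof of Corollary 1.* We use two known bounds.

- A $k$-layer ReLU architecture with $P$ parameters has pseudodimension $O(kP\log P)$ (Bartlett et al., 2019).
- A class of pseudodimension $D$ with values in $[-B,B]$ has, under any probability measure, an $L^2$ cover of radius $r\le B/2$ whose size has logarithm $O(D\log(B/r))$ (Haussler, 1995).

Clip the model to $[-B,B]$ with $B=9/\sqrt\delta$. This costs mean squared error at most $\mathbb Ef^4/B^2\le\delta/4$, and does not increase pseudodimension.

A slice replaces the first weight matrix $A$ by $AG$, so it is a network with $nh+W$ parameters. Cover all such clipped networks on the sphere to radius $\sqrt\delta/2$. This gives
$$H_n(F,\delta)\le Ck(nh+W)\log(nh+W)\log(1/\delta).$$
The same argument under $\gamma$ bounds $H(F,\delta)$ by this expression with $n=d$, and likewise at scale $\varepsilon/4$. We use the first bound for $n\le d$, and $H_n\le H$ for $n>d$. Hence
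$$\kappa(F,\delta)\le Ck(h+W)\log(dh+W)\log(1/\delta),$$
and we may take $J=O(\log((dh+W)/\varepsilon))$. Theorem 1 gives the claim. A two-layer network has $W\le2h+1$. ∎

*Proof of Theorem 5.* Put $\delta=1/\lceil200J/\varepsilon\rceil$. For small enough $c$, the assumed error $\tau$ is at most $\delta^2/3200$.

Consider a finite subset of $F_n$ with pairwise distances greater than $4\sqrt\tau$. By Markov's inequality, the algorithm identifies each member with probability at least $3/4$. For some fixed choice of its coins, it therefore identifies three quarters of the members. It has at most $2^{b(n+1)Q}$ transcripts. Taking a maximal separated subset, we obtain a cover by members of $F_n$ that shows
$$H(F_n,16\tau)\le2bnQ. \tag{10}$$
Thus $J$ is admissible in Theorem 1, and $H_n(F_d,\delta)\le2bnQ$ for $n\ge d$.

Now let $5\le n<d$ and $f\in F_d$. Write $G=U\Gamma$ with $\Gamma=(G^\top G)^{1/2}$. Then $U$ is a uniformly random isometry independent of $\Gamma$. The direction of $\Gamma\omega$ is uniform and independent of $U$. Since $f$ depends only on the direction of its input, it suffices to approximate $f_U=f\circ U$ on the unit sphere, on average over $U$.

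We first bound the moments of $f_U$. At a unit vector $z$, the gradient $\nabla f(z)$ lies in $z^\perp$. Projecting a vector of $z^\perp$ onto a random $(n-1)$-dimensional subspace multiplies the fourth power of its length by $(n^2-1)/(d^2-1)$ in expectation. A standard Gaussian $x$ in $\mathbb R^n$ has $\mathbb E|x|^{-4}=1/((n-2)(n-4))$. Therefore
$$\mathbb E_U\mathbb E|\nabla f_U|^4=\frac{n^2-1}{d^2-1}\cdot\frac{(d-2)(d-4)}{(n-2)(n-4)}\,\mathbb E|\nabla f|^4\le8,\qquad \mathbb E_U\mathbb Ef_U^4\le19 .$$

Put $B=10/\sqrt\delta$. Call $U$ *good* if both $\mathbb E|\nabla f_U|^4$ and $\mathbb Ef_U^4$ are at most $B^4$. The remaining isometries have probability at most $27/B^4$. Approximating $f_U$ by zero on that event costs at most $\sqrt{19\cdot27}/B^2\le\delta/4$.

For good $U$, the function $(f_U-\mathbb Ef_U)/B$ belongs to $F_n$, and $|\mathbb Ef_U|\le B$. Approximate this function using (10), and round the mean to within $\sqrt\delta/2$. The squared error is at most $16\tau B^2+\delta/4\le3\delta/4$. Hence
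$$H_n(F_d,\delta)\le2bnQ+\log(C/\delta).$$
It follows that $\kappa(F_d,\delta)=O(bQ+\log(1/\delta))$, and Theorem 1 completes the proof. ∎
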